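# Weak Timing Noise Selects Near-Optimal Firing Orders in Pulse Coupled Scheduling with Short Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse coupled scheduling preserves the order in which neighbors fire, so a poor initial order wastes bandwidth forever. We ask which order the protocol prefers when its timers make small errors. The errors are i.i.d. with tails of order $\exp(-|x/\sigma|^p)$, colliding nodes rejoin at random free instants, and every demand is at least the guard parameter. We fix an arbitrary connected conflict graph and let $\sigma\to0$. For $p\le1$, which includes Laplace noise, the long-run fraction of time spent in globally optimal firing orders tends to one. For $p>1$, which includes Gaussian noise, the same holds for near-optimal orders, with a loss that vanishes with the guard parameter. With equal demands and short enough guards, the protocol finds optimal circular colorings. The main tool is an estimate of the exponent of the mean time to a collision. Its relative error is independent of the graph for $p<3$, and cannot be for $p\ge3$.

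***Index terms:*** pulse coupled oscillator, desynchronization, scheduling, stochastic stability, circular coloring.

## I. Introduction

Pulse coupled oscillators (PCOs), first studied as a model of biological synchrony, can also keep the nodes of a network apart in time. In DESYNC [2], each node moves its pulse toward the midpoint of the two adjacent ones. Pagliari, Hong and Scaglione [3] gave each node two timers and a demand, and obtained a proportionally fair TDMA schedule in a fully connected network. Their rule is the scheduling component of PulseSS [4].

Ferrari, Scaglione, Gentz and Hong [1] studied this rule in locally connected networks. They described its fixed points under conditions on the maximal cliques, and related some of them to minimum colorings. In general, however, the outcome depends on the initial firing order, as it does for DESYNC [5]. On a ring with an even number $n$ of nodes, one order gives each node about half of the frame and another gives it about $1/n$.

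Timing errors are mentioned in [1] as an obstacle to convergence. They can also change the order, and we ask whether these changes have a direction. To our knowledge this has not been studied. The analyses of noise and dithering in [6], [7] concern fully connected networks, where all orders are equally good. The randomized multi-hop algorithm of [8] guarantees slots determined by node degrees, which can be far from optimal.

The contributions of this paper, all in the limit of weak noise on a fixed network, are the following: 1) we find the exponent of the lifetime of any firing order, exactly for $p\le1$ and up to a short-guard correction for $p>1$ (Theorem 1); 2) we show that the correction can be bounded independently of the graph if and only if $p<3$ (Theorem 1 and Proposition 1); 3) we prove that, when colliding nodes rejoin at random, the noise selects optimal orders for $p\le1$, and near-optimal orders for $p>1$ with short guards (Theorem 2).

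Several ingredients come from other fields. The expression of the quality of an order as a cycle ratio is known from scheduling by edge reversal [9] and circular coloring [10]. Reaching an optimum by reversing critical arcs is an idea from job shop scheduling [11]. The comparison of holding times with transition costs follows [12], [13]. Our Lemma 2 extends the concave modulus argument of Amir, Nazarov and Peres [14], developed for noiseless Lipschitz learning, to two timers and to errors measured in $\ell^2$. The selection mechanism resembles extremal optimization [15], although here no node ranks or evaluates anything.

### A. Notation

The conflict graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $n\ge2$ nodes. Time is measured in frames, and the frame is the circle $\mathbb R/\mathbb Z$. We write $x_+=\max(x,0)$ and $\|z\|_p=(\sum|z_r|^p)^{1/p}$. The superscript $+$ marks a value just after an update.

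## II. Pulse Coupled Scheduling with Timing Errors

### A. Schedules and firing orders

Node $i$ has demand $D_i$, and $\delta>0$ is the guard parameter. Throughout we assume
$$d\triangleq\min_i D_i/\delta\ \ge1 .$$
The two timers of node $i$ fire at instants $s_i\le e_i$ (mod 1), which delimit its slot. A schedule is *collision-free* if the slots of neighbors are disjoint. For neighbors $i,j$ there are then unique integers with $k_{ij}+k_{ji}=1$ such that the *guards*
$$g_{ij}=s_j+k_{ij}-e_i$$
are positive. The array $k$, up to the choice of real representatives, is the *firing order*. Taking all $s_i\in[0,1)$ gives $k_{ij}\in\{0,1\}$, so there are finitely many orders.

**Definition 1.** *A schedule supports level $\theta$ if each slot has length at least $\theta D_i$ and each guard is at least $\theta\delta$.*

These are difference constraints. By the usual cycle criterion, the largest level supported within order $k$ is
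$$\lambda(k)=\min_{C}\frac{\sum_{(i,j)\in C}k_{ij}}{\sum_{i\in C}(D_i+\delta)},\tag{1}$$
where $C$ ranges over the directed cycles of $\mathcal G$, including those of length two. Minimizing cycles are *critical*. An order is *optimal* if it achieves $\lambda^*=\max_k\lambda(k)$. Even a central scheduler cannot exceed $\lambda^*$ with one slot per node per frame.

### B. Scheduling procedure

The *window* of node $i$ is $(P_i,S_i)$, where, with $j$ ranging over its neighbors,
$$P_i=\max_j(e_j-k_{ji}),\qquad S_i=\min_j(s_j+k_{ij}).$$
With $L_i=(S_i-P_i)/(D_i+2\delta)$ and a fixed $\beta\in(0,1)$, its update is
$$\begin{aligned}s_i^+&=(1-\beta)s_i+\beta(P_i+\delta L_i)+z,\\ e_i^+&=(1-\beta)e_i+\beta(S_i-\delta L_i)+z.\end{aligned}\tag{2}$$
For $z=0$ this is the rule of [1], [3]. The term $z$ is an error in the node's time reference. Nodes update one at a time, each once per frame, using the current timers. The sequence of updates may depend arbitrarily on the past.

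**Assumption 1.** *The errors are independent copies of $\sigma\xi$. For some $p>0$, both $-\log\mathbb P(\xi>x)$ and $-\log\mathbb P(\xi<-x)$ are asymptotic to $x^p$ as $x\to\infty$.*

A *collision* occurs when an update makes a guard nonpositive. This never happens in [1], so we must specify what follows. We let the nodes involved enter again as newcomers.

**Assumption 2.** *At a collision, the updating node $i$ and each neighbor $j$ with $\min(g_{ij},g_{ji})\le0$ are released. Each released node independently takes a slot of length zero at a uniform point of its free set, the part of the frame not covered by its unreleased neighbors.*

The free set contains the node's window from before the update, and the new schedule is almost surely collision-free.

## III. Lifetime of a Firing Order

Put $\kappa=1$ for $p\le1$. For $p>1$ put $q=p/(p-1)$ and $\kappa=(1-(1-\beta)^q)^{1/q}$. Define
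$$\varepsilon=\begin{cases}0,&p\le1,\\ C_1d^{-1/\max(p,2)},&1<p<3,\\ C_2d^{-1/(3p)},&p\ge3.\end{cases}\tag{3}$$
Here $C_1$ and $C_2$ are sufficiently large constants. The constant $C_1$ depends only on $p$ and $\beta$, while $C_2$ may also depend on $n$ and $\max_iD_i/\min_iD_i$. In every case $\varepsilon\to0$ as $\delta\to0$ on a fixed network.

**Theorem 1.** *Let Assumption 1 hold and $\varepsilon<1$. From any collision-free schedule with order $k$, the number $\tau$ of frames until the first collision satisfies*
$$\big((1-\varepsilon)\kappa\delta\lambda(k)\big)^p\le\liminf_{\sigma\to0}\sigma^p\log\mathbb E\tau\le\limsup_{\sigma\to0}\sigma^p\log\mathbb E\tau\le\big((1+\varepsilon)\kappa\delta\lambda(k)\big)^p .$$

The proof is in Appendices A–D. For weak Gaussian errors of variance $v$, the theorem gives
$$\log\mathbb E\tau=\big(1+O(d^{-1/2})+o(1)\big)\frac{\beta(2-\beta)(\delta\lambda(k))^2}{2v},$$
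where the implied constant depends only on $\beta$.

The difficulty is that many distant nodes could squeeze one guard by making tiny errors over a long time. For $p<3$ and short guards this barely changes the exponent, whatever the topology. For $p\ge3$ it does.

**Proposition 1.** *Let Assumption 1 hold with $p\ge3$, and fix $\beta$ and $D/\delta$. There is $C$ such that, on all sufficiently large complete graphs with equal demands $D$,*
$$\limsup_{\sigma\to0}\sigma^p\log\mathbb E\tau\le\big(C(\log n)^{-2/3}\,\delta\lambda(k)\big)^p .$$

The proof is in Appendix F. Hence for $p\ge3$ no $\varepsilon<1$ works for all graphs.

## IV. Selection of the Firing Order

**Definition 2.** *A frame is $\theta$-good if it contains no collision and ends in a schedule supporting level $\theta$. The protocol attains $\theta$ if, from every collision-free start, the lower density of $\theta$-good frames is almost surely at least $1-o(1)$, where the term $o(1)$ is deterministic and vanishes as $\sigma\to0$.*

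**Theorem 2.** *Let Assumption 1 hold and $\varepsilon<1$.*

*(a) Under Assumption 2, the protocol attains every positive $\theta<(1-4p|\mathcal E|\varepsilon)\lambda^*$. In particular, for $p\le1$ it attains every positive $\theta<\lambda^*$.*

*(b) If instead each collision releases all nodes, it attains every positive $\theta<\frac{1-\varepsilon}{1+\varepsilon}\lambda^*$.*

The proof is in Appendix E. Rule (2) makes guards proportional to the local service level, so collisions occur at the bottlenecks. Exchanges there suffice to reach an optimal order, and optimal orders last longest. Part (a) requires no change for nodes outside the collision. Part (b) has a loss independent of the graph when $p<3$.

With equal demands $D$, level $\theta$ is feasible exactly when the start times of neighbors can be placed at circular distance at least $\theta(D+\delta)$. Thus $(D+\delta)\lambda^*=1/\chi_c$, where $\chi_c$ is the circular chromatic number. Its ceiling is the chromatic number [10].

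**Corollary 1.** *Under Assumptions 1 and 2, with equal demands and $2pn^2|\mathcal E|\varepsilon<1$, the protocol attains every positive $\theta<\lambda^*$. The share guaranteed to each node in good frames is thus arbitrarily close to $\frac{D}{D+\delta}\cdot\frac1{\chi_c}$.*

Apart from the factor $D/(D+\delta)$, the even ring of the Introduction therefore moves from share $1/n$ to $1/2$. The five-node ring reaches $2/5$, whereas a minimum coloring gives $1/3$.

**Remark 1.** The network and $\delta$ are fixed before $\sigma\to0$, and the waiting times are exponential in $\sigma^{-p}$. The results do not give a fast coloring algorithm. For $p>1$ and long guards, we do not know whether the selected orders are optimal.

## V. Conclusions

Weak timing noise, with random re-entry after collisions, removes the dependence of the scheduler's long-run guarantee on its initial order. The selected orders are optimal for tail exponents $p\le1$, and nearly optimal for all $p$ when guards are short enough. The lifetime estimate behind this is uniform over graphs precisely when $p<3$.

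## Appendix

Only the ratios $D_i/\delta$ matter, so we set $\delta=1$. We write $\lambda=\lambda(k)$ and $B_\pm=((1\pm\varepsilon)\kappa\lambda)^p$.

### A. Deterministic estimates

Form a digraph on the $2n$ timers. It has a *slot arc* $s_i\to e_i$ of weight $D_i$ and length $e_i-s_i$ for each node. It has a *guard arc* $e_i\to s_j$ of weight $1$ and length $g_{ij}$ for each ordered pair of neighbors.

Let $w(\gamma)$ and $\ell(\gamma)$ be the weight and length of a walk $\gamma$, where a single timer counts as a trivial walk. The length is the difference of the two end timers plus a fixed integer. Every cycle satisfies $\ell\ge\lambda w$. The window of $i$ is a shortest guard–slot–guard walk through $i$; it has weight $D_i+2$ and length $(D_i+2)L_i$. For $\theta\le\lambda$ define
$$H(\theta)=\sup_\gamma\,[\theta w(\gamma)-\ell(\gamma)] .$$
Deleting cycles from a walk, and using $\lambda(D_i+1)\le1$, shows that every collision-free schedule has $H(\lambda)\le n$.

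In the next two lemmas we run (2) with $k$ frozen, ignoring collisions.

**Lemma 1.** *Consider two runs with the same update sequence and errors $z,z'$.*

*(a) If their initial timers differ by at most $\zeta$, the lengths of any walk differ by at most $2\zeta+\|z-z'\|_1$.*

*(b) If they start together and $\|z-z'\|_\infty\le\zeta$, the lengths differ by at most $2\zeta T/(1-\beta)$ during the first $T$ frames.*

*Proof.* The targets $P_i+L_i$ and $S_i-L_i$ are convex combinations of $P_i$ and $S_i$. They are therefore monotone in the timers and commute with common shifts. So a step increases the range of the difference of the two runs by at most $|z-z'|$, which gives (a). If the timers differ by at most $M$ when a frame begins, induction on its steps bounds the differences by $M+\zeta/(1-\beta)$ throughout the frame. This gives (b). ∎

**Lemma 2.** *Suppose $\theta\le\lambda$ and $H(\theta)\le A$ when a frame begins. Let $R\ge d$ and $h>0$. At any time when at least $8R^2/(\beta d)$ further frames have been completed,*
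$$H(\theta-h-2A/R)\le\frac{4\|z\|_2^2}{\beta h},$$
*where $z$ lists the intervening errors.*

*Proof.* *Step 1: a comparison function.* Put $\Delta=\beta d/(8R)\le\beta/8$ and $R_t=\min(t\Delta,R)$. For $w\ge0$ let
$$\omega_t(w)=A-(A/R^2)(R_t-w)_+^2 .$$
This is nonnegative, concave in $w$ and nonincreasing in $t$. For $a,b\ge1$ with $ab\ge d$ and $w\ge a$, put $\bar\omega=[b\,\omega_t(w-a)+a\,\omega_t(w+b)]/(a+b)$. We claim
$$\omega_t(w)-\omega_{t+1}(w)\le\tfrac\beta2(\omega_t(w)-\bar\omega).\tag{4}$$
Let $y=R_t-w$ and work in units of $A/R^2$. The left side is at most $2\Delta\min(R,(y+\Delta)_+)$, and it vanishes if $y\le-1/8$. The difference $\omega_t(w)-\bar\omega$ is nonnegative, and it equals

- $ab\ge d$, if $y\ge b$;
- $ab-\frac{a(b-y)^2}{a+b}\ge\frac{ab(a+y)}{a+b}\ge\frac{1+y}2$, if $0\le y\le b$;
- $\frac{b(a+y)^2}{a+b}\ge\frac14$, if $-1/8\le y\le0$.

In each case (4) follows.

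*Step 2: one update.* The *age* $t(\gamma)$ of a walk is the larger of the numbers of updates made so far by the nodes at its two ends. For $u\in[\theta-h,\theta)$ let
$$F(u)=\max_\gamma\,[uw(\gamma)-\ell(\gamma)-\omega_{t(\gamma)}(w(\gamma))]_+ .$$
The maximum exists because $u<\lambda$. Initially $F=0$.

Let node $i$ update with error $z$. Only a nontrivial walk $\gamma$ with an end at $i$ can increase $F$. Let $w$ be its weight and $t$ its age before the step. Form $\gamma^-$ by deleting arcs at each end belonging to $i$ until another node is reached. Form $\gamma^+$ by extending each such end along the window of $i$ until another node is reached. If $\gamma$ is the slot arc of $i$, take $\gamma^-$ trivial.

Write the weights of $\gamma^-$ and $\gamma^+$ as $w-a$ and $w+b$. For the slot arc, $(a,b)=(D_i,2)$. Otherwise each modified end contributes $1$ to one of $a,b$ and $D_i+1$ to the other. So (4) applies. Both new walks have age at least $t$, since no node has made fewer updates than $i$.

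Let $\hat\ell$ denote length when the timers of $i$ are at their targets. Each arc touching $i$ then has length at least $L_i$ times its weight, with equality along the window. Hence
$$\hat\ell(\gamma)\ge\ell(\gamma^-)+aL_i,\qquad\hat\ell(\gamma)=\ell(\gamma^+)-bL_i .$$
With the concave function $\varphi(x)=\omega_t(w+x)-(u-L_i)x$, this gives
$$uw-\hat\ell(\gamma)\le F(u)+\min\{\varphi(-a),\varphi(b)\}.$$
The minimum is at most $\bar\omega$. By concavity it is also at most
$$\min\{\varphi(-1),\varphi(1)\}\le\omega_t(w)-|u-L_i-\nabla\omega_t(w)|,$$
where $\nabla\omega_t(w)=\frac12(\omega_t(w+1)-\omega_t(w-1))$. Average these two bounds. Since the new length is at least $(1-\beta)\ell+\beta\hat\ell-|z|$, inequality (4) shows that the new value of the bracket for $\gamma$ is at most
$$F(u)+|z|-\tfrac\beta2|u-L_i-\nabla\omega_t(w)|.\tag{5}$$

*Step 3: integration over $u$.* For each $u$ with $F^+(u)>F(u)$, choose a walk attaining $F^+(u)$. Its weight $w(u)$ is nondecreasing in $u$, being a slope of the convex function $F^+$. Its old age $t$ takes one of two values. For each value, $u-\nabla\omega_t(w(u))$ increases at least as fast as $u$, by concavity of $\omega_t$.

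By (5), the set $\{F^+-F>v\}$ is therefore empty for $v\ge|z|$. For $0<v<|z|$ it is a union of two sets of diameter at most $4(|z|-v)/\beta$. Integrating over $v$ gives $\int F^+\le\int F+4z^2/\beta$.

As $F$ is nondecreasing, $hF(\theta-h)\le4\|z\|_2^2/\beta$ at all times. After $R/\Delta$ frames, $\omega_{t(\gamma)}(w)\le2Aw/R$ for every walk, so $H(u-2A/R)\le F(u)$. ∎

Taking $A=n$, $z=0$ and $h\to0$ gives the following fact.

**(R)** *Without errors, a collision-free schedule supports level $\lambda-2n/R$ at all times after $8R^2/(\beta d)$ complete frames.*

Together with Lemma 1(a), it implies:

**(S)** *For each $\theta<\lambda$ there are $T$ and $\zeta>0$ such that any $T$ consecutive frames with no collision and $\|z\|_1<\zeta$ end in a schedule supporting level $\theta$.*

We also record that an update of $i$ or $j$ gives, respectively,
$$g_{ij}^+\ge(1-\beta)g_{ij}+\beta L_i-z,\qquad g_{ij}^+\ge(1-\beta)g_{ij}+\beta L_j+z.\tag{6}$$

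### B. The cost of a collision

**Lemma 3.** *For each $\eta>0$ there is $T$ with the following property. If a collision-free schedule has its first collision in frame $T$, the errors up to that collision satisfy $\|z\|_p\ge(1-\varepsilon-\eta)\kappa\lambda$.*

*Proof.* For $p\le1$, (R) and Lemma 1(a) give $\|z\|_p\ge\|z\|_1\ge(1-\eta)\lambda$.

Let $p>1$. We may assume $\|z\|_p\le\lambda$. We first show that, after a bounded number of frames and until the collision,
$$L_i\ge\theta_*\triangleq(1-\varepsilon-\eta/2)\lambda\quad\text{for all }i.\tag{7}$$

*Case $p<3$.* Put $\bar p=\max(p,2)$, so that $\|z\|_{\bar p}\le\lambda$. Let
$$R_r=2^rd,\qquad h_r=\lambda d^{-1/\bar p}2^{r(1-3/\bar p)} .$$
Divide the frames just before the time in question into blocks $r=J,J-1,\dots,0$, in chronological order. Block $r$ has $\lceil8R_r^2/(\beta d)\rceil$ frames, and the current partial frame is appended to block $0$.

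In block $r$, call an error *large* if its magnitude exceeds $2^{-r}h_r$. The squares of the large errors sum to at most
$$\lambda^{\bar p}(2^{-r}h_r)^{2-\bar p}=R_rh_r^2 .$$
Apply Lemma 2 to the run with only the large errors, and restore the others by Lemma 1(b). If $H(\theta)\le A$ when the block begins, then at its end
$$H(\theta-h_r-2A/R_r)\le CR_rh_r,\qquad C=C(\beta).$$
Start from $H(\lambda)\le n$ and iterate. We obtain $H(\theta_0)\le Cdh_0$ with
$$\theta_0\ge\lambda-2n/R_J-(1+4C)\sum_{r\ge0}h_r .$$
Because $\bar p<3$, the sum is $O(\lambda d^{-1/\bar p})$. Applying the bound on $H$ to a window gives $L_i\ge\theta_0-Ch_0$. This is (7) for large $J$.

*Case $p\ge3$.* Take $R=d^{1+1/(3p)}$ and $T_0=\lceil8R^2/(\beta d)\rceil$. Apply (R), Lemma 1(a) and Hölder's inequality to the last $T_0$ complete frames and the current one:
$$L_i\ge\lambda-2n/R-\lambda\,(n(T_0+1))^{1-1/p}/d .$$
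Since $\lambda\ge1/(2n\max_iD_i)$, both subtracted terms are $O(\lambda d^{-1/(3p)})$, with constants of the kind allowed in $C_2$. This proves (7).

Now take $T$ so large that (7) holds in the last $m$ frames. Iterate (6) over the last $m$ updates affecting the guard that closes, numbering their errors backward in time. By Hölder's inequality,
$$\theta_*(1-(1-\beta)^m)\le\sum_{r=0}^{m-1}(1-\beta)^r|z_r|\le\|z\|_p/\kappa .$$
A large $m$ completes the proof. ∎

### C. Exchanging a critical pair

For fixed $\zeta>0$, Assumption 1 gives, uniformly for bounded $f$,
$$\mathbb P(|z-f|<\zeta)\ge\exp(-(|f|^p+o(1))/\sigma^p).$$
Suppose values $f_r$ are prescribed for a bounded number of steps, each known before the corresponding error is drawn, and $\|f\|_p^p\le B$ always. Successive conditioning gives
$$\mathbb P(|z_r-f_r|<\zeta\text{ for all }r)\ge\exp(-(B+o(1))/\sigma^p).\tag{8}$$

To *exchange* $(i,j)$ means to raise $k_{ij}$ by one and lower $k_{ji}$ by one, leaving the rest of $k$ unchanged.

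**Lemma 4.** *Let $(i,j)$ lie on a critical cycle and let $\eta>0$. There are $\theta<\lambda$, $m$ and $c>0$ such that the following holds for small $\sigma$. If a frame begins with a schedule supporting level $\theta$, then with probability at least $\exp(-(B_++\eta)/\sigma^p)$ the first collision occurs within $m$ frames, exchanges $(i,j)$, and leaves all guards at least $c$.*

*Proof.* First suppose that the schedule supports level $\lambda$. Error-free updates preserve this property. It forces equality on every arc of the critical cycle, so $L_i=L_j=\lambda$ throughout an error-free run. Choose representatives and an origin with $k_{ij}=0$, $e_i=0$ and $s_j=\lambda$.

We prescribe errors of cost $\|z\|_p^p\le B_++\eta/2$ such that, for some $c_0>0$ and every update sequence:

($*$) all guards are at least $c_0$ before the last step, $S_i-P_j\ge c_0$ just before it, and $g_{ij}\le-c_0$ after it.

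For $p\le1$, a single error slightly larger than $\lambda$ at node $i$ does this.

For $p>1$, we may assume that $d$ is large in terms of $p$ and $\beta$, since $\varepsilon<1$. Put
$$\phi=(1-\beta)^{q-1},\qquad K=\frac4{1-\phi},\qquad\rho=\frac{K\lambda}d,\qquad m=\lceil\sqrt d\,\rceil .$$
Let $u_0=0$ and $u_r=\lambda(1+1/d)\phi^{2m-r}$ for $1\le r\le2m$. At the $r$-th update among those of $i$ and $j$, prescribe error $f_r$ if the node is $i$, or $-f_r$ if it is $j$. Choose $f_r$ so that $g_{ij}$ becomes $\lambda-u_r$. All other errors are zero. Then $e_i$ only increases and $s_j$ only decreases.

We check inductively that $\sum|f_r|\le K\lambda$. While this holds, Lemma 1(a) gives $L_l\ge\lambda-\rho$ for all $l$, and $L_i,L_j\le\lambda+\rho$. Since $e_i\ge0$, each neighbor $l\ne j$ of $i$ keeps $s_l+k_{il}\ge\lambda-\rho$. Symmetrically, each neighbor $l\ne i$ of $j$ keeps $e_l-k_{lj}\le\rho$. Hence
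$$s_j-\rho\le S_i\le s_j,\qquad e_i\le P_j\le e_i+\rho .\tag{9}$$
Substituting in (2) gives
$$-\beta\rho\le f_r-[u_r-(1-\beta)u_{r-1}]\le2\beta\rho .\tag{10}$$
So $\sum|f_r|\le2\lambda/(1-\phi)+4m\rho\le K\lambda$, which closes the induction.

For $r\ge2$ the bracket in (10) equals $\kappa^qu_r$, and $\|u\|_p\le u_{2m}\kappa^{-q/p}$. Therefore
$$\|f\|_p\le\kappa u_{2m}+u_1+4m\rho\le(1+O(d^{-1/2}))\kappa\lambda\le(1+\varepsilon)\kappa\lambda .$$
Before the last step, $g_{ij}\ge\lambda-u_{2m-1}>3\rho$. By (9), the guards leaving $i$ or entering $j$ exceed $2\rho$, and $S_i-P_j>\rho$. Every other guard stays at least $\lambda-2\rho$, by (6) and $f_r\ge-\beta\rho$. The last step gives $g_{ij}=-\lambda/d$. This proves ($*$).

By compactness modulo translation, a schedule supporting a level close to $\lambda$ is close to one supporting $\lambda$. By Lemma 1(a), ($*$) persists with a smaller $c_0$ for such schedules and for errors close to those prescribed. Estimate (8) bounds the probability of such errors from below.

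At the collision, each released node restarts with density at least one on its previous window. The interval $(P_j,S_i)$ lies in the windows of both $i$ and $j$. Require $j$ to restart in its second fifth and $i$ in its fourth fifth. Require each other released node to restart within $c_0/20$ of its old start time. This event has probability bounded below independently of $\sigma$. It exchanges $(i,j)$ and leaves all guards at least $c_0/10$. ∎

### D. Proof of Theorem 1

The theorem follows from parts (i) and (ii) of the next lemma.

**Lemma 5.** *Fix $c,\eta>0$. For small $\sigma$, the following hold uniformly over collision-free schedules with order $k$, at any step of a frame.*

*(i) $\mathbb E\tau\le e^{(B_++\eta)/\sigma^p}$, and $\tau$ has a uniform geometric tail for each fixed $\sigma$.*

*(ii) If all guards are at least $c$, then $\mathbb P(\tau>e^{(B_--\eta)/\sigma^p})=1-o(1)$.*

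*(iii) If all guards are at least $c$ and $(i,j)$ lies on a critical cycle, then with probability at least $e^{-(B_+-B_-+\eta)/\sigma^p}$ the first collision exchanges $(i,j)$ and leaves all guards at least $c'$. Here $c'>0$ does not depend on $c$ or $\sigma$.*

*Proof.* We may take $\eta<B_-$. Take $\theta,m$ from Lemma 4 applied with $\eta/4$, and $T,\zeta$ from (S). Divide the frames into blocks of $T+m$.

(i) With probability $1-o(1)$, the first $T$ frames of a block have $\|z\|_1<\zeta$. Then either a collision has occurred or Lemma 4 applies. So each block brings a collision with conditional probability at least $\frac12e^{-(B_++\eta/4)/\sigma^p}$.

(ii) An error-free update leaves each guard at least $1-\beta$ times its previous value. By Lemma 1(a), a collision within any fixed number of frames therefore has probability $o(1)$. By Lemma 3, a first collision in a given later frame requires a bounded number of recent errors to satisfy $\sum|z|^p\ge B_--\eta/3$. Since $\mathbb Ee^{a|\xi|^p}<\infty$ for $a<1$, Markov's inequality bounds this probability by $e^{-(B_--\eta/2)/\sigma^p}$. A union bound gives (ii).

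(iii) Consider any block ending before time $e^{(B_--\eta/4)/\sigma^p}$. By (ii), with probability at least $1/2$ there is no collision up to the end of its first $T$ frames, and those frames have $\|z\|_1<\zeta$. Lemma 4 then applies. The resulting events are disjoint for different blocks, and summing their probabilities gives (iii). ∎

### E. Proof of Theorem 2 and Corollary 1

**Lemma 6.** *From any order, at most $|\mathcal E|$ successive exchanges on critical cycles lead to an optimal order.*

*Proof.* Represent $k$ and an optimal order $k^*$ with entries in $\{0,1\}$. If $\lambda(k)<\lambda^*$, then (1) gives $\sum_Ck_{ij}<\sum_Ck^*_{ij}$ on a critical cycle $C$ of $k$. Some arc of $C$ thus has $k_{ij}=0$ and $k^*_{ij}=1$. Exchanging it gives a realizable order, by Lemma 4, which disagrees with $k^*$ on one edge fewer. ∎

**Lemma 7.** *For each $\eta>0$ there is $c>0$ such that, for small $\sigma$ and from any collision-free schedule, one frame ends with all guards at least $c$ with probability at least $e^{-\eta/\sigma^p}$.*

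*Proof.* Call a node $\zeta$-*clear* if its timers are at circular distance at least $\zeta$ from all timers of other nodes. Fix a small $y>0$. Suppose the nodes already updated in this frame are $\zeta$-clear, with $\zeta\le y/(50n)$, and let $i$ update next.

The errors in $[y,2y]$ that would leave $i$ not $\zeta$-clear are covered by $4n$ intervals of length $2\zeta$. Some interval of length $\zeta$ avoids them, and we require the error to lie there. If there is no collision, $i$ and the earlier nodes are now $\zeta$-clear.

Suppose there is a collision, and put $\zeta'=\zeta/(32n^2)$. The free set of $i$ contains the interval of length $y$ following its error-free end time. The free set of a released $\zeta$-clear node contains its old window. These nodes therefore restart with density at most $1/\zeta$.

Next suppose that some free set comes within $\zeta'$ of a timer of an unreleased $\zeta$-clear node $l$. The component that does so is the whole circle, or the complement of the slot of $l$, or has an endpoint belonging to another node. In each case its length is at least $\zeta/2$.

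Thus a given timer of an updated node ends within $\zeta'$ of a given timer of another node with probability at most $4\zeta'/\zeta$. There are at most $4n^2$ such pairs, so all updated nodes are $\zeta'$-clear with probability at least $1/2$.

Iterating over the frame succeeds with probability at least $2^{-n}\exp(-(n(2y)^p+o(1))/\sigma^p)$. Choose $y$ small enough. ∎

*Proof of Theorem 2(a).* Call an order *poor* if $\lambda(k)\le\theta$. Let $\bar\lambda$ be the largest level of a poor order, or $0$ if there is none. Put $\bar B=((1+\varepsilon)\kappa\bar\lambda)^p$, and let $B_\pm^*$ be the values of $B_\pm$ at $\lambda^*$. Choose $T,\zeta$ so that (S) holds for all orders that are not poor.

After the first $T$ frames, a frame can fail to be $\theta$-good only for one of three reasons:

1. It ends in a poor order.
2. The last $T$ frames contain a collision.
3. Those frames have $\|z\|_1\ge\zeta$.

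By the law of large numbers, frames of the third kind have density $o(1)$.

Divide time into rounds. A round consists of one frame, followed by as many whole frames as are needed for $|\mathcal E|+1$ further collisions. It contains a bounded number of collisions. Charge each frame of the second kind to the round containing its collision. By Lemma 5(i), the number of frames of the first two kinds charged to a round has conditional mean at most $e^{(\bar B+o(1))/\sigma^p}$. For fixed $\sigma$, its conditional second moment is bounded.

Now apply Lemma 7, then Lemma 5(iii) along the exchanges of Lemma 6, and finally Lemma 5(ii). With conditional probability at least
$$\exp\big(-(|\mathcal E|(B_+^*-B_-^*)+o(1))/\sigma^p\big),$$
a round reaches an optimal order and keeps it for at least $e^{(B_-^*-o(1))/\sigma^p}$ frames.

Apply the strong law for martingale differences to the charges and to the indicators of these events. Almost surely, frames of the first two kinds have upper density at most
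$$\exp\big((\bar B+|\mathcal E|(B_+^*-B_-^*)-B_-^*+o(1))/\sigma^p\big).$$
With $r=((1-\varepsilon)/(1+\varepsilon))^p$, this tends to zero provided
$$(\bar\lambda/\lambda^*)^p<1-(|\mathcal E|+1)(1-r).$$
We have $r=1$ for $p\le1$, and $1-r\le2p\varepsilon$ for $p>1$. It therefore suffices that
$$\bar\lambda<(1-4p|\mathcal E|\varepsilon)\lambda^*,\tag{11}$$
which holds because $\bar\lambda\le\theta$. ∎

*Proof of Theorem 2(b).* Let a round run from one collision to the next. With probability bounded below independently of $\sigma$, it starts in an optimal order with all guards at least some $c>0$. Parts (i) and (ii) of Lemma 5 do not depend on the recovery rule. The same argument now requires only $\bar B<B_-^*$, which follows from the bound on $\theta$. ∎

*Proof of Corollary 1.* By (1), $(D+\delta)\lambda(k)$ is a fraction with denominator at most $n$ and value at most $1/2$. Every nonoptimal order therefore has $\lambda(k)\le(1-2/n^2)\lambda^*$. So (11) holds for every $\theta<\lambda^*$. ∎

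### F. Proof of Proposition 1

Here $\lambda=1/(n(D+1))$. Up to rotation, exactly one schedule with the given order supports level $\lambda$. Its start times are $y_i=i/n$. Let $y_v$ be the position of timer $v$ in this schedule.

Until the first collision, $P_i$ and $S_i$ belong to the two cyclically adjacent nodes, so (2) is affine. Its targets are $(1-\mu)P_i+\mu S_i$ and $\mu P_i+(1-\mu)S_i$, where $\mu=1/(D+2)$. We steer this affine recursion, starting from that schedule.

For a large constant $K\le n$ and $0\le t\le n^2$, define
$$r(y,t)=\Big(\frac{K^2}{n^2}+\sin^2\pi y+1-\frac t{n^2}\Big)^{1/2},$$
$$u(y,t)=\frac{\sin2\pi y}{\log n}\log\frac{r(y,t)}{r(y,0)},\qquad b(y,t)=\frac1{n^2r(y,t)\log n}.$$
Since $|\sin2\pi y|\le2r\le4$, differentiation gives $|u_t|+n^{-2}|u_{yy}|\le Cb$ for an absolute constant $C$. When $y$ changes by at most $2/n$ and $t$ by at most $1$, the function $b$ changes by a factor $1+O(1/K)$.

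If a node has made $t$ updates, write each of its timers $v$ as $y_v+u(y_v,t)+\epsilon_v$. Initially all $\epsilon_v=0$. At each update, choose the error so that the node's two deviations $\epsilon_v$ sum to zero.

We claim that the deviations of node $i$ stay at most $Mb(y_i,t)$ in magnitude. The targets interpolate linearly in the positions $y_v$. By Taylor's formula and the induction hypothesis, half the difference of the two new deviations has magnitude at most
$$[(1-\beta)+\beta(1-2\mu)](1+O(1/K))Mb+C'b ,$$
with $C'$ absolute. The bracket equals $1-2\beta\mu<1$. Choosing $K$ and then $M$ large, independently of $n$, proves the claim. The required error is also $O(b)$.

Summing first over $t$ and then over the nodes gives
$$\sum_{i,t}r(y_i,t)^{-3}=O\Big(n^2\sum_i r(y_i,n^2)^{-1}\Big)=O(n^3\log n).$$
Hence, for every update sequence,
$$\|z\|_p\le\|z\|_3=O\big(n^{-1}(\log n)^{-2/3}\big).$$
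At $t=n^2$ we have $u(0,t)=0$ and $u(1/n,t)=-(2\pi+o(1))/n$ as $n\to\infty$, while all deviations are $o(1/n)$. For large $n$, the start times originally at $0$ and $1/n$ have therefore crossed by more than $1/n$, so a collision has occurred.

This conclusion persists under small changes of the initial schedule and of the errors. Combining (S) and (8) as in Lemma 5(i) gives the stated bound. ∎
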